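# Repeated Features in the Convex Gaussian Min-Max Theorem: A Lower Bound for Regular Alternatives and an Oscillating Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Convex Gaussian Min-Max Theorem (CGMT) replaces an $n\times n$ Gaussian matrix by two Gaussian vectors. For convex-concave problems on unit balls, whose natural scale is $\sqrt n$, this changes the expected value by $O(1)$. Bosch and Panahi proposed a version for $K$ columns that share one matrix. Ghane, Malik and Hassibi showed that their alternative process errs at order $\sqrt n$. We ask whether any Gaussian process can take its place. For fixed $K\ge2$, we prove that every process built from $O(n)$ Gaussians errs at order $\sqrt n$, provided it has bounded curvature in the minimizing variable at one point. At zero curvature, an $O(1)$ error requires $\Omega(n^2/\log n)$ Gaussians. The curvature assumption cannot be dropped: we construct a rapidly oscillating process with $2Kn$ Gaussians whose error is $o(\sqrt n)$, uniformly over all such problems.

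## 1 INTRODUCTION

Let $\mathcal B$ be the Frobenius unit ball of $\mathbb R^{n\times K}$. A *problem* consists of nonempty compact convex sets $\mathcal X,\mathcal Y\subseteq\mathcal B$ and a continuous convex-concave function $\psi$ on $\mathcal X\times\mathcal Y$. For a random process $Z$ on $\mathcal B\times\mathcal B$, put

$$\operatorname{val}(Z)=\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\ Z(X,Y)+\psi(X,Y).\tag{1}$$

The basic model of repeated features is the *trace form* $Z_{\mathcal P}(X,Y)=\operatorname{Tr}[X^TGY]$, where $G\in\mathbb R^{n\times n}$ has i.i.d. standard Gaussian entries. Bosch and Panahi (2025) state that $\mathbb E\operatorname{val}$ is unchanged, for strictly convex-concave $\psi$, when $Z_{\mathcal P}$ is replaced by

$$\langle H(Y^TY)^{1/2},X\rangle+\langle F(X^TX)^{1/2},Y\rangle,\tag{2}$$

with independent standard Gaussian $H,F\in\mathbb R^{n\times K}$. For $K=1$ this holds up to $O(1)$. For $K\ge2$, Ghane et al. (2026) showed that it fails at order $\sqrt n$. They obtained a valid comparison by keeping (2) and replacing (1) with a min-max-min-max problem.

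We keep (1) and allow any Gaussian process in place of (2). Our contributions are as follows.

1. We bound from below the error of every process with $d$ Gaussians and curvature $L$, in the sense of Definition 2. No symmetry or algebraic form is assumed. For $K\ge 2$ and $d=O(n)$ the bound has order $\sqrt n/(1+L)$.
2. We construct a process with the same $H,F$ as (2) whose error is $o(\sqrt n)$ for fixed $K$. A truncation of it attains the order $\sqrt n/(1+L)$.
3. We deduce that, for fixed $K\ge2$ and $d\ge2Kn$, an error $o(\sqrt n)$ is possible exactly when $(1+L)d/n\to\infty$.

### 1.1 Relevance to Machine Learning

After a Legendre transform of the loss, regression with $K$ outputs on bounded sets takes the form (1). Here $G^T$ is the data matrix, $X$ holds the weights and $Y$ holds the dual variables. The appeal of the CGMT is that it leaves the optimization intact while reducing $n^2$ random variables to $O(n)$. Our results describe how much of this survives a second output.

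## 2 RELATED WORKS

The CGMT (Stojnic, 2013; Thrampoulidis et al., 2014) applies the inequality of Gordon (1985) twice, once for each order of the players. The same method covers sums of independent bilinear forms (Dhifallah and Lu, 2021; Akhtiamov et al., 2024). It also covers covariances that are sums of Kronecker products of positive semidefinite matrices (Mallory et al., 2025). Akhtiamov et al. ask for comparable pairs of processes when the matrices in the sum are dependent. Corollary 2 gives a negative answer for entrywise correlated matrices, if the pair is to work in both orders, with a bounded correction term and $O(n)$ Gaussians.

The closest work is Ghane et al. (2026). The counterexample to (2) is theirs, and we use their nested comparison to prove Theorem 2. Bosch (2026b) proves an asymptotic matrix Gordon inequality in which the Gram matrix of $Y$ is optimized before $X$. Both papers also rule out finite-dimensional inequalities for their comparisons. These negative results concern the particular process (2).

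The auxiliary problem in Appendix C.1 is the one familiar from state evolution (Loureiro et al., 2021; Celentano et al., 2025) and from the frozen comparison of Bosch (2026a). The last step of our lower bound is a block version of the principle that a perturbed identity matrix has high rank (Alon, 2009).

## 3 MAIN RESULTS

### 3.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $|X|=(X^TX)^{1/2}$. Constants $c,C>0$ are absolute, while $C_K$ depends only on $K$. We assume $n\ge\max(K,4)$.

### 3.2 A Lower Bound for Regular Alternatives

The lower bound needs only partial sharing. We state it for the primary process

$$Z_{\mathcal P}(X,Y)=\sum_{k=1}^Kx_k^TG_ky_k,\tag{3}$$

where $x_k,y_k$ are the columns of $X,Y$. The vectors $((G_1)_{ij},\dots,(G_K)_{ij})$ are i.i.d. centered Gaussian with unit variances, and $\rho$ is the correlation of their first two coordinates. The trace form is the case $G_1=\dots=G_K$, with $\rho=1$.

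**Definition 1** (Alternative). An *alternative with $d$ Gaussians* is a process $Z(X,Y)=\langle g,\Phi(X,Y)\rangle$, where $g\sim\mathcal N(0,I_d)$ and $\Phi:\mathcal B\times\mathcal B\to\mathbb R^d$ is continuous. Its error is

$$\operatorname{err}(Z)=\sup_{\mathcal X,\mathcal Y,\psi}\big|\mathbb E\operatorname{val}(Z)-\mathbb E\operatorname{val}(Z_{\mathcal P})\big|.$$

Restricting to strictly convex-concave $\psi$ gives the same supremum, since a small quadratic term can always be added.

**Definition 2** (Regularity). An alternative is *$(L,b)$-regular* if there are a point $X_0$ with $\|X_0\|\le1/2$ and linear maps $D(Y):\mathbb R^{n\times K}\to\mathbb R^d$ such that

$$\mathbb E\sup_{\|\xi\|\le r}\big|Z(X_0+\xi,Y)-Z(X_0,Y)-\langle g,D(Y)\xi\rangle\big|\le Lr^2\sqrt n+b\tag{4}$$

for all $Y\in\mathcal B$ and $0<r\le1/2$. When $b=O(1)$, we call $L$ the *curvature*.

**Remark 1.** The maps $D(Y)$ may depend on $Y$ in any way. Process (2) is $(0,\sqrt K)$-regular at $X_0=0$: its first term is linear in $X$, and its second is at most $\|X\|\|F^TY\|$ in absolute value. If $\Phi$ has an $L_0$-Lipschitz derivative in $X$, then $Z$ is $(2\sqrt KL_0,0)$-regular by the Sudakov–Fernique inequality.

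**Theorem 1** (Lower Bound). *Let $K\ge2$, $\rho\ne0$ and $n\le d\le n^2/4$. Every $(L,b)$-regular alternative to (3) with $d$ Gaussians satisfies*

$$\operatorname{err}(Z)+b+1\ \ge\ c\sqrt n\,\frac{\eta^2}{\eta+L},\qquad\text{where}\quad\eta=|\rho|\sqrt{\frac{n}{d\log(2d/n)}}.$$

For independent $G_k$, the usual CGMT process has $d=2Kn$, $L=0$ and bounded error. For any fixed $\rho\neq0$, bounded error at zero curvature requires $d=\Omega(n^2/\log n)$. This is within a logarithm of the number of Gaussians in the primary process.

#### 3.2.1 Proof Sketch

Confine $X$ to a small ellipsoid around $X_0$. Problems in which $\mathcal Y$ is a point determine the variance of the field acting on $X$. Problems in which $\mathcal Y$ is a segment limit how fast this field changes with $Y$. Together, they force the field on $x_1$ to depend almost only on $y_1$, and the field on $x_2$ almost only on $y_2$. The covariance between these two fields must still be close to $\rho\langle y_1,y_2\rangle I_n$. This gives an approximate factorization of a large identity matrix through $\mathbb R^d$. The full proof is in Appendix B.

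### 3.3 An Oscillating Alternative

We now return to the trace form. Fix $0<\delta<1$. Let $N:\mathbb R\to\mathbb R^{K\times K}$ be a smooth $1$-periodic curve in the Frobenius unit ball that passes within $\delta$ of every point of that ball. Define

$$a(N,Q)=(NQN^T+\delta^2I)^{-1/2}NQ,$$

$$Z_\delta(X,Y)=\Big\langle H\,a\big(N(\delta^{-3}\|X\|^2),\,Y^TY\big),\,X\Big\rangle+\langle F|X|,Y\rangle.\tag{5}$$

This differs from (2) only in the $K\times K$ matrix that multiplies $H$.

**Theorem 2** (Comparison in the Original Order). *For the trace form with fixed $K$ and $\delta$,*

$$\limsup_{n\to\infty}\ \operatorname{err}(Z_\delta)/\sqrt n\le C_K\delta.$$

*Hence, if $\delta_n\to0$ slowly enough, $Z_{\delta_n}$ is an alternative with $2Kn$ Gaussians and error $o(\sqrt n)$.*

#### 3.3.1 Proof Sketch

In (2), the maximizer can gain by changing $Y^TY$ so that its square root turns away from $-H^TX$. The matrix $a(N,Q)$ stays aligned with $N$ for every $Q$. In (5), the minimizer can select $N\approx-H^TX/\sqrt n$ by adjusting $\|X\|$ slightly.

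Convexity makes this adjustment cheap, because the minimizer can move a random solution a little toward its mean. If this barely changes the norm, the solution is nearly deterministic and the $H$-term is negligible. The full proof is in Appendix C.

### 3.4 A Bilinear Alternative

More Gaussians can substitute for curvature. The following bound comes from a standard random projection and is proved in Appendix D.

**Theorem 3.** *For every $d\ge n$, the trace form has a $(0,0)$-regular alternative with $d$ Gaussians and error at most $C_K\sqrt n\,(n/d)^{1/4}$.*

## 4 SPECIAL CASES

For the trace form, let $\mathcal E(n,d,L)$ be the infimum of the errors of all $(L,\sqrt K)$-regular alternatives with $d$ Gaussians.

**Corollary 1** (Trace Form). *Fix $K\ge2$ and let $d_n\ge2Kn$. Then*

$$\mathcal E(n,d_n,L_n)=o(\sqrt n)\quad\Longleftrightarrow\quad(1+L_n)\,d_n/n\to\infty.$$

*If $d_n\le\alpha n$ and $L$ is fixed, then $\mathcal E(n,d_n,L)\asymp\sqrt n/(1+L)$ for large $n$, with constants depending only on $K$ and $\alpha$.*

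Alternatives obtained from Gordon's inequality in the usual way are automatically regular. The next statement therefore has no regularity hypothesis.

**Corollary 2** (Gordon Pairs). *Consider (3) with $K\ge2$. Let $\gamma$ be an independent, continuous, centered Gaussian process with $\mathbb E\sup|\gamma|\le b$. Let $Z$ be an alternative with $d$ Gaussians. Suppose that the covariance of $Z_{\mathcal P}+\gamma$ minus that of $Z$ is nonnegative at all pairs $(X,Y),(X',Y')$, and vanishes when $X=X'$ or $Y=Y'$. Then*

$$d+n\ge\frac{c\,\rho^2n^2}{(1+b)^2\log n}.$$

These covariance conditions are the ones satisfied by the classical pair for $K=1$. Both corollaries are proved in Appendix E.

## 5 APPLICATIONS

### 5.1 Regression with Several Outputs

For regression, $\psi(X,Y)=\sqrt n\,(R(X)-\ell^*(Y))$, where $R$ is the regularizer and $\ell^*$ is the conjugate of the loss. Here one wants the law of the estimator as well as the optimal value. Bosch and Panahi, and Ghane et al., pass from values to solutions by perturbing $\psi$. Because our error bound is uniform in $\psi$, the perturbation can be an optimal transport potential.

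**Corollary 3** (Law of the Minimizer). *Let $\psi$ be $\mu$-strongly convex in $X$. Let $X_{\mathcal P}$ and $X_Z$ be measurable minimizers in (1) for $Z_{\mathcal P}$ and for an alternative $Z$. The quadratic Wasserstein distance between their laws satisfies $W_2^2\le4\operatorname{err}(Z)/\mu$.*

Thus, if $R$ is strongly convex with a fixed modulus, the minimizer for $Z_{\delta_n}$ reproduces the law of the estimator up to $o(1)$ in $W_2$. The proof is in Appendix E.

## 6 CONCLUSION

The trace-form comparison of Bosch and Panahi can be made asymptotically correct with their order of optimization and their number of Gaussians. For $K\ge2$, this is possible only with unbounded curvature. Two quantitative questions remain open. Theorem 2 gives no rate in $n$. At zero curvature, our bounds locate the exponent of $n/d$ in the optimal error only between $1/4$ and $1/2$.

## A Comparison Theorems and Standard Facts

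**Theorem 4** (Ghane et al., 2026, Theorem 1 and Remark 1; one square block, rescaled). *Fix $K$ and consider the trace form. Let*

$$\phi=\min_{R}\max_{R'}\ \min_{X\in\mathcal X,\,|X|=R}\ \max_{Y\in\mathcal Y,\,|Y|=R'}\langle HR',X\rangle+\langle FR,Y\rangle+\psi(X,Y),$$

*where $R$ and $R'$ range over the values of $|X|$ on $\mathcal X$ and of $|Y|$ on $\mathcal Y$. Then $\mathbb E\phi-\mathbb E\operatorname{val}(Z_{\mathcal P})=o(\sqrt n)$, uniformly over problems.*

**Theorem 5** (Gordon, 1985). *Let $Z_1,Z_2$ be continuous centered Gaussian processes. Suppose that the covariance of $Z_1$ minus that of $Z_2$ is nonnegative, and vanishes when $X=X'$. Then $\mathbb E\operatorname{val}(Z_2)\le\mathbb E\operatorname{val}(Z_1)$.*

We also use the Gaussian Poincaré inequality and the bound $\big\||X|-|X'|\big\|\le\sqrt2\|X-X'\|$ of Araki and Yamagami (1981).

Finally, suppose $\langle h,X\rangle+\langle f,Y\rangle$ is added to a $\mu$-strongly convex-concave objective. The saddle point is unique and $1/\mu$-Lipschitz in $(h,f)$. It is the gradient of the optimal value, which is concave in $h$ and convex in $f$.

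## B Proof of Theorem 1

### B.1 Two Test Problems

Only the first two columns of $X-X_0$ and of $Y$ will be nonzero. We therefore regard $\xi=X-X_0$ as a vector in $\mathbb R^{2n}$ and $D(Y)$ as a $d\times2n$ matrix. Similarly, write $Z_{\mathcal P}(\xi,Y)=\langle g^0,D^0(Y)\xi\rangle$ with $g^0$ standard Gaussian. The matrix $D^0(Y)$ is linear in $Y$, and $\|D^0(Y)\|_{\rm op}\le1$.

Fix $0<r\le1/2$ and set

$$t=\frac{\operatorname{err}(Z)+b+1}{r}+Lr\sqrt n\ \ge2.$$

**Lemma 1.** *Let $J\in\mathbb R^{2n\times p}$ satisfy $\|J\|_{\rm op}\le1$.*

*(i) For every $Y$, $\big|\|D(Y)J\|-\|D^0(Y)J\|\big|\le Ct$.*

*(ii) Let $Y_0\ne Y_1$, $M_i=D^0(Y_i)J$ and $M=(M_0+M_1)/2$. If $\|M_0\|,\|M_1\|\le4\|M\|$, then*

$$\tfrac12\|(D(Y_0)+D(Y_1))J\|\ge\|M\|-Ct.$$

*Proof.* In both parts, take $\mathcal X=\{X_0+rJu:\|u\|\le1\}$.

(i) Take $\mathcal Y=\{Y\}$ and $\psi=0$. Both processes have mean zero at $X_0$, so (4) gives

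$$\big|\mathbb E\|(D(Y)J)^Tg\|-\mathbb E\|(D^0(Y)J)^Tg^0\|\big|\le t.$$

Taking $J$ to be a single column shows that $\|D(Y)\|_{\rm op}\le Ct$. For any matrix $A$, the Poincaré inequality gives $0\le\|A\|-\mathbb E\|A^Tg\|\le\|A\|_{\rm op}$. This proves (i).

(ii) We may assume $\sigma=\|M\|>0$. Put $\lambda_i=\langle M_i,M\rangle/\sigma$, so that $(\lambda_0+\lambda_1)/2=\sigma$. Let $\mathcal Y$ be the segment $[Y_0,Y_1]$, and let $\psi$ be the affine function of $Y$ with $\psi(Y_i)=r\lambda_i$.

Set $w_i=M_i^Tg^0$ and $w=M^Tg^0$. The Poincaré inequality gives $\mathbb E(\|w\|-\sigma)^2\le2$ and $\operatorname{Var}\langle w_i,w\rangle\le25\sigma^2$. Hence

$$\mathbb E\left|\frac{\langle w_i,w\rangle}{\|w\|}-\lambda_i\right|\le\frac{\mathbb E\big[\|w_i\|\,\big|\|w\|-\sigma\big|\big]}{\sigma}+\frac{\sqrt{\operatorname{Var}\langle w_i,w\rangle}}{\sigma}\le4\sqrt2+5.$$

In the primary problem, choose $u=-w/\|w\|$. The objective is affine in $Y$, and its value at $Y_i$ is

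$$Z_{\mathcal P}(X_0,Y_i)+r\big(\lambda_i-\langle w_i,w\rangle/\|w\|\big).$$

Thus $\mathbb E\operatorname{val}(Z_{\mathcal P})\le C$.

In the alternative problem, bound the maximum from below by the average over the two endpoints. By (4),

$$\mathbb E\operatorname{val}(Z)\ge r\sigma-\tfrac r2\|(D(Y_0)+D(Y_1))J\|-Lr^2\sqrt n-b.$$

Comparing the two bounds proves (ii). □

### B.2 Separating the Columns

Let $x,y\in\mathbb R^n$ each be a unit vector or zero. Define $d\times n$ matrices by

$$[\,U(x,y)\ \ V(x,y)\,]=\sqrt2\,D\big((x,y)/\sqrt2\big).$$

**Lemma 2.** *Let $x,y$ be unit vectors and let $p$ be an integer with $t^2\le p\le n$. The $p$-th largest singular value of $U(x,0)^TV(0,y)-\rho\langle x,y\rangle I_n$ is at most $Ct/\sqrt p$.*

*Proof.* Let $J_1,J_2\in\mathbb R^{n\times p}$ have orthonormal columns. Put $\kappa=t\sqrt p\ge t^2$ and $\theta=\rho\langle x,y\rangle\langle J_1,J_2\rangle$, so that $|\theta|\le p$. Define

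$$u=U(x,y)J_1,\quad v=V(x,y)J_2,\quad u_0=U(x,0)J_1,\quad v_0=V(0,y)J_2,\quad v'=V(x,0)J_2.$$

We apply Lemma 1 to $J=\frac1{\sqrt2}\binom{\alpha J_1}{\beta J_2}$ with $\alpha,\beta\in\{0,\pm1\}$. For $Y=(x,sy)/\sqrt2$, the covariance in (3) gives

$$4\|D^0(Y)J\|^2=\alpha^2p+s^2\beta^2p+2s\alpha\beta\theta.$$

Part (i) therefore yields

$$\|v'\|=O(t),\qquad\|v\|^2=p+O(\kappa),$$

$$\|u\pm v\|^2=2p\pm2\theta+O(\kappa),\qquad\|u_0\pm v'\|^2=p+O(\kappa).$$

In particular, $\langle u,v\rangle=\theta+O(\kappa)$ and $\|v-v'\|^2=p+O(\kappa)$.

Apply part (ii) to the endpoints $s=0,1$, with $\alpha=1$ and $\beta=\pm1$. Its hypothesis holds, because $4\|M_i\|^2\le4p$ and $4\|M\|^2=5p/4\pm\theta\ge p/4$. We obtain

$$\|(u\pm v)+(u_0\pm v')\|^2\ge5p\pm4\theta-O(\kappa).$$

By the parallelogram law, for both signs,

$$\|(u-u_0)\pm(v-v')\|^2\le p+O(\kappa).$$

Subtracting $\|v-v'\|^2$ gives

$$\|u-u_0\|^2+2|\langle u-u_0,v-v'\rangle|=O(\kappa).$$

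Since $\|v'\|^2=O(\kappa)$, it follows that $\langle u-u_0,v\rangle=O(\kappa)$. Exchanging the two columns gives $\|v-v_0\|^2=O(\kappa)$ and $\langle u,v-v_0\rangle=O(\kappa)$. Consequently,

$$\langle u_0,v_0\rangle=\langle u,v\rangle-\langle u-u_0,v\rangle-\langle u,v-v_0\rangle+\langle u-u_0,v-v_0\rangle=\theta+O(\kappa).$$

If $R$ denotes the matrix in the lemma, this says $|\operatorname{Tr}[J_1^TRJ_2]|\le Ct\sqrt p$. Choose $J_1,J_2$ to be its top $p$ left and right singular vectors. □

### B.3 The Rank Bound

Let $m=\lceil4d/n\rceil\le n$ and $q=n/(4m)$. We claim that

$$t^2\ge\frac{c\rho^2n}{m\log(4m)}.\tag{6}$$

This is clear if $t^2\ge q$, so assume $t^2<q$. Consider the $mn\times mn$ block matrix

$$\Gamma=\big(U(e_i,0)^TV(0,e_j)\big)_{i,j\le m}.$$

Its rank is at most $d\le mn/4$.

From each block of $\Gamma-\rho I$, remove the top $\lfloor q\rfloor$ terms of its singular value decomposition. The removed parts form a matrix of rank at most $m^2q=mn/4$. By Lemma 2, the remainder has squared Frobenius norm at most

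$$m^2\sum_{q<p\le n}\frac{Ct^2}{p}\le Cm^2t^2\log(4m).$$

This bounds the squared distance from $\rho I_{mn}$ to a matrix of rank at most $mn/2$. That squared distance is at least $\rho^2mn/2$, which proves (6).

Since $m\le5d/n$, we have $t\ge c_0\eta\sqrt n$ for an absolute constant $c_0>0$ and every $r\le1/2$. Choose $r=\min\{1/2,\ c_0\eta/(2L)\}$. Then

$$\operatorname{err}(Z)+b+1\ge\tfrac12c_0r\eta\sqrt n\ge c\sqrt n\,\frac{\eta^2}{\eta+L}.\qquad\square$$

## C Proof of Theorem 2

Divide all objectives by $\sqrt n$, so that $G,H,F$ have $\mathcal N(0,1/n)$ entries. Add $\frac\delta2(\|X\|^2-\|Y\|^2)$ to $\psi$. This changes each value by at most $\delta/2$, so we may assume that $\psi$ is $\delta$-strongly convex-concave.

Throughout, $K$ and $\delta$ are fixed. The symbol $o(1)$ denotes a quantity that tends to zero in $L^2$, uniformly over problems. In a bound that involves $X$ or $Y$, it can be chosen independent of them.

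We use two properties of $a$. For $Q=Y^TY$,

$$a(N,Q)^Ta(N,Q)\preceq Q,\qquad\langle a(N,Q),N\rangle\ge\|YN^T\|_*-K\delta.\tag{7}$$

The first holds because $(NQN^T+\delta^2I)^{-1/2}NQ^{1/2}$ is a contraction. It implies $\|a\|\le1$ for $Y\in\mathcal B$. For the second, the inner product equals $\sum_js_j^2/\sqrt{s_j^2+\delta^2}$, where the $s_j$ are the singular values of $YN^T$.

### C.1 A Fixed Point

Consider positive semidefinite $K\times K$ matrices $P,Q,S,T$ with $\operatorname{Tr}P,\operatorname{Tr}Q\le1$ and $S,T\preceq I/\delta$. Put $A=(Q+I/n)^{1/2}$ and $B=(P+I/n)^{1/2}$. Let $(\hat X,\hat Y)$ be the saddle point on $\mathcal X\times\mathcal Y$ of

$$\mathcal L(X,Y)=\langle HA,X\rangle+\langle FB,Y\rangle+\tfrac12\langle XT,X\rangle-\tfrac12\langle YS,Y\rangle+\psi(X,Y).$$

Gaussian integration by parts gives $\mathbb EH^T\hat X=-AS'$. Here $-S'$ is the expected average of the $n$ diagonal $K\times K$ blocks of the Hessian of the optimal value in the field $h=HA$. Thus $S'$ is symmetric and $0\preceq S'\preceq I/\delta$. Likewise, $\mathbb EF^T\hat Y=BT'$ with $0\preceq T'\preceq I/\delta$.

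The map $(P,Q,S,T)\mapsto(\mathbb E\hat X^T\hat X,\mathbb E\hat Y^T\hat Y,S',T')$ is continuous, because the saddle point is continuous in the parameters and $A,B$ are invertible. By Brouwer's theorem, we may fix parameters such that

$$\mathbb E\hat X^T\hat X=P,\quad\mathbb E\hat Y^T\hat Y=Q,\quad\mathbb EH^T\hat X=-AS,\quad\mathbb EF^T\hat Y=BT.\tag{8}$$

Linearizing the two quadratic terms at the saddle point preserves optimality. Hence, for all $X\in\mathcal X$ and $Y\in\mathcal Y$,

$$\langle HA+\hat XT,X\rangle+\psi(X,\hat Y)\ge v_-,\tag{9}$$

$$\langle FB-\hat YS,Y\rangle+\psi(\hat X,Y)\le v_+,\tag{10}$$

where $v_-$ and $v_+$ are the left sides at $\hat X$ and $\hat Y$, respectively. By (8), $\mathbb Ev_+-\mathbb Ev_-=\operatorname{Tr}[S+T]/n$. Set $v=\mathbb Ev_-$.

The saddle point and the optimal value of $\mathcal L$ are $O(1)$-Lipschitz in $(H,F)$. Each of $v_\pm$ is that value plus a linear combination, with bounded coefficients, of the entries of the four random matrices in (8). The Poincaré inequality therefore gives

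$$|\hat X|=B+o(1),\quad|\hat Y|=A+o(1),\quad H^T\hat X=-AS+o(1),\quad F^T\hat Y=BT+o(1),\quad v_\pm=v+o(1).\tag{11}$$

By the polar decompositions of $\hat X$ and $\hat Y$, for all $X,Y\in\mathcal B$,

$$\langle\hat XT,X\rangle\le\|XTB\|_*+o(1),\qquad\langle\hat YS,Y\rangle\le\|YSA\|_*+o(1).\tag{12}$$

We need these estimates uniformly over rotations. Let $H'$ be an independent copy of $H$. If $W\in\mathbb R^{2K\times K}$ has orthonormal columns and $O\in\mathbb R^{K\times K}$ is orthogonal, then $([H\ H']W,FO)$ has the law of $(H,F)$.

Evaluate the quantities in (11) at this pair. They are Lipschitz in $(W,O)$, with constant $O\big((1+\|H\|+\|H'\|+\|F\|)^2\big)$. This constant has bounded moments, and $(W,O)$ ranges over a fixed compact set. A finite net therefore shows that (11) and (12) hold with the supremum over $(W,O)$ included in $o(1)$.

### C.2 The Primary Value

Consider $\phi$ from Theorem 4. Given $R$, choose an orthogonal $O$ with $\langle O,RTB\rangle=\|RTB\|_*$. Evaluate $\hat X,\hat Y$ at $(H,FO)$, and let the maximizer play $R'=|\hat Y|$ and $Y=\hat Y$.

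By (11), $F^T\hat Y=OBT+o(1)$. For every $X$ with $|X|=R$, (12) then gives

$$\langle FR,\hat Y\rangle=\|XTB\|_*+o(1)\ge\langle\hat XT,X\rangle-o(1).\tag{13}$$

Also, $\langle HR',X\rangle=\langle HA,X\rangle+o(1)$. By (9), $\phi\ge v-o(1)$. Theorem 4 gives $\mathbb E\operatorname{val}(Z_{\mathcal P})\ge v-o(1)$.

Now exchange the players and replace $\psi$ by $-\psi$. By the minimax theorem, this changes the sign of the expected primary value. The new problem has the fixed point $(Q,P,T,S)$, with Gaussians $(-F,-H)$ and with $-v_+$ in place of $v_-$. The same argument gives the reverse inequality, so

$$\mathbb E\operatorname{val}(Z_{\mathcal P})=v+o(1).\tag{14}$$

### C.3 Lower Bound on the Alternative Value

Let $X$ be a measurable minimizer for $Z_\delta$, and put $N=N(\delta^{-3}\|X\|^2)$. By (7), $a(N,Q)=W_1A$ for a contraction $W_1$. Complete it to a matrix $W=\binom{W_1}{W_2}$ with orthonormal columns. Choose $O$ from $R=|X|$ as in C.2. Evaluate $\hat X,\hat Y$ at $([H\ H']W,FO)$, and play $Y=\hat Y$.

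The function $a$ is uniformly continuous on the relevant compact set. Moreover, $H'^TX=o(1)$, because $X$ is independent of $H'$. Hence

$$\langle Ha(N,\hat Y^T\hat Y),X\rangle=\langle HW_1A,X\rangle+o(1)=\langle[H\ H']WA,X\rangle+o(1).$$

Inequality (13) holds as before. Applying (9) at the rotated Gaussians gives

$$\mathbb E\operatorname{val}(Z_\delta)\ge v-o(1).\tag{15}$$

### C.4 Upper Bound on the Alternative Value

Now evaluate $\hat X,\hat Y$ at $(H,F)$. Put

$$\bar X=\mathbb E\hat X,\qquad\sigma^2=\mathbb E\|\hat X-\bar X\|^2,\qquad N_*=AS,\qquad\ell(Y)=\langle FB-\hat YS,Y\rangle.$$

Since $N_*=-\mathbb EH^T(\hat X-\bar X)$, the Cauchy–Schwarz inequality gives $\|N_*\|\le\sigma\le1$. By (8), $\mathbb E\|\hat YS\|^2\le\|N_*\|^2$.

Let $X_s=(1-s)\hat X+s\bar X\in\mathcal X$. We claim that there are a deterministic $s\in[0,\delta]$ and a random variable $\Delta$ such that

$$Z_\delta(X_s,Y)\le\ell(Y)+\Delta\quad\text{for all }Y\in\mathcal Y,\qquad\mathbb E\Delta\le C_K\delta+o(1).\tag{16}$$

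For any $s\le\delta$ we have $\|X_s-\hat X\|\le2\delta$. By (11) and the Araki–Yamagami inequality, the $F$-term of $Z_\delta(X_s,Y)$ is at most $\langle FB,Y\rangle+3\delta\|F\|+o(1)$. It remains to compare the $H$-term, $\langle a,H^TX_s\rangle$, with $-\langle\hat YS,Y\rangle$.

*Case $\|N_*\|\le\delta$.* Take $s=0$. The $H$-term is at most $\delta+o(1)$, and $\mathbb E\|\hat YS\|\le\delta$. This proves (16).

*Case $\|N_*\|>\delta$.* Here $\sigma>\delta$. As $s$ ranges over $[0,\delta]$, the quantity

$$\mathbb E\|X_s\|^2=\|\bar X\|^2+(1-s)^2\sigma^2$$

covers an interval of length at least $\delta^3$. The argument of the curve $N$ therefore covers a full period. Choose $s$ with $\|N(\delta^{-3}\mathbb E\|X_s\|^2)-N_*\|\le\delta$.

By the Poincaré inequality, $\|X_s\|^2=\mathbb E\|X_s\|^2+o(1)$. Thus $N=N(\delta^{-3}\|X_s\|^2)$ satisfies $\|N-N_*\|\le\delta+o(1)$, and

$$\|H^TX_s+N\|\le\delta+2\delta\|H\|+o(1).$$

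Using (7), then $\|Y(N-N_*)^T\|_*\le\|N-N_*\|$, and finally (12), we get

$$\langle a,H^TX_s\rangle\le-\langle\hat YS,Y\rangle+(K+2)\delta+2\delta\|H\|+o(1).$$

This proves (16) in the second case.

It remains to bound the cost in $\psi$ of moving to $X_s$. By Jensen's inequality and (10), $\psi(\bar X,Y)\le\mathbb Ev_+-\mathbb E\ell(Y)$ for every $Y$. By convexity and (10) again,

$$\ell(Y)+\psi(X_s,Y)\le(1-s)v_++s\,\mathbb Ev_++s\big(\ell(Y)-\mathbb E\ell(Y)\big).$$

Since $\mathbb E\|FB-\hat YS\|\le3$ and $s\le\delta$, (16) yields

$$\mathbb E\operatorname{val}(Z_\delta)\le v+C_K\delta+o(1).$$

With (14) and (15), this proves the first assertion. A diagonal choice of $\delta_n$ proves the second. □

## D Proof of Theorem 3

The $n\times n$ matrices of unit Frobenius norm and rank at most $2K$ have Gaussian width at most $2\sqrt{2Kn}$. By the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1), there is a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^d$ such that

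$$\big|\|\mathcal AM\|^2-1\big|\le\varepsilon:=C_K\sqrt{n/d}$$

for all such $M$. Set $G'=\mathcal A^*g$ and $Z(X,Y)=\operatorname{Tr}[X^TG'Y]$.

Add $\frac\mu2(\|X\|^2-\|Y\|^2)$ to $\psi$, and let $f(G)$ be the resulting optimal value. The saddle point $(\hat X,\hat Y)$ is $C/\mu$-Lipschitz in $G$, and $\nabla f=\hat X\hat Y^T$. Almost everywhere, $\nabla^2f$ is therefore symmetric and has operator norm at most $C/\mu$. Its range lies in

$$\{\xi\hat Y^T+\hat X\zeta^T:\xi,\zeta\in\mathbb R^{n\times K}\}.$$

This space has dimension at most $2Kn$ and consists of matrices of rank at most $2K$. Diagonalizing $\nabla^2f$ gives

$$\big|\operatorname{Tr}[(I-\mathcal A^*\mathcal A)\nabla^2f]\big|\le C_K\varepsilon n/\mu.$$

The matrix $\sqrt sG+\sqrt{1-s}\,G'$ has a density for $s>0$. Gaussian interpolation thus gives $|\mathbb Ef(G)-\mathbb Ef(G')|\le C_K\varepsilon n/\mu$. Hence $\operatorname{err}(Z)\le\mu+C_K\varepsilon n/\mu$. Take $\mu=\sqrt{\varepsilon n}$. □

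## E Proofs of the Corollaries

### E.1 Proof of Corollary 1

If $(1+L_n)d_n/n$ is bounded along a subsequence, Theorem 1 gives an error of order $\sqrt n$ along it. For $d_n\le\alpha n$ and fixed $L$, it gives the lower bound of order $\sqrt n/(1+L)$.

For the upper bound, multiply the $H$-term of $Z_{\delta_n}$ by $\min\{1,L\|X\|/2\}$. That term is at most $\|H\|_{\rm op}\|X\|$ in absolute value, and $\mathbb E\|H\|_{\rm op}\le2\sqrt n$. The new process is therefore $(L,\sqrt K)$-regular, with $X_0=0$ and $D=0$. Its expected uniform distance from $Z_{\delta_n}$ is at most $3\sqrt n/(1+L)$. Theorems 2 and 3 now give

$$\frac{\mathcal E(n,d,L)}{\sqrt n}\le\min\Big\{\frac3{1+L}+o(1),\ C_K(n/d)^{1/4}\Big\},$$

which proves the remaining assertions. □

### E.2 Proof of Corollary 2

Theorem 5 gives $\mathbb E\operatorname{val}(Z)\le\mathbb E\operatorname{val}(Z_{\mathcal P})+b$. Apply it again to the negated processes, with the players exchanged. With the minimax theorem for the primary problem, this gives

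$$\mathbb E\operatorname{val}(Z)\ge\mathbb E\max_Y\min_X(Z+\psi)\ge\mathbb E\operatorname{val}(Z_{\mathcal P})-b.$$

Hence $\operatorname{err}(Z)\le b$.

Fix $Y$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed span of the variables $(Z_{\mathcal P}+\gamma)(X,Y)$, $X\in\mathcal B$. The covariances agree when $Y=Y'$, so an isometry $\iota$ maps these variables to $Z(X,Y)$. Thus

$$Z(X,Y)=\iota\Pi Z_{\mathcal P}(X,Y)+\iota\Pi\gamma(X,Y).$$

The first term is linear in $X$. On centered jointly Gaussian variables, $\Pi$ is a conditional expectation. Jensen's inequality therefore gives $\mathbb E\sup_X|\iota\Pi\gamma(X,Y)|\le b$, so $Z$ is $(0,2b)$-regular.

The claim is trivial if $\rho=0$ or $d>n^2/4$. Otherwise, apply Theorem 1 with $\max(d,n)$ Gaussians. □

### E.3 Proof of Corollary 3

By Kantorovich duality, there are continuous functions $\varphi,\varphi'$ on $\mathcal X$ with

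$$\varphi(X)=\min_{X'\in\mathcal X}\Big\{\tfrac\mu2\|X-X'\|^2-\varphi'(X')\Big\},\qquad\mathbb E\varphi(X_Z)+\mathbb E\varphi'(X_{\mathcal P})=\tfrac\mu2W_2^2.$$

The function $\frac\mu2\|X\|^2-\varphi(X)$ is convex, so $\psi-\varphi$ is convex-concave.

Replace $\psi$ by $\psi-\varphi$. The alternative value decreases by at least $\varphi(X_Z)$, since $X_Z$ is still feasible. The primary value increases by at least $\varphi'(X_{\mathcal P})$, since the original primary objective, maximized over $Y$, exceeds its minimum by at least $\frac\mu2\|X-X_{\mathcal P}\|^2$. Taking expectations gives $\frac\mu2W_2^2\le2\operatorname{err}(Z)$. □
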